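\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kt}{\tilde{k}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Sharp Inhibition Threshold for Input-Driven Discrete Attractors\\ in Continuous Attractor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A driven continuous attractor neural network can behave like a discrete attractor network, even when inhibition is too strong for a bump of activity to sustain itself. We determine exactly where this ability ends. We consider the standard model with Gaussian excitation, quadratic firing rates and global divisive inhibition on $\R^d$, $d\le3$, driven by nonnegative mixtures of Gaussian packets that have the width of the bump and bounded total amplitude. The threshold is twice the inhibition at which the bumps disappear. At or above it, every such input has a single asymptotic response, whatever the initial state. At every positive inhibition below it, specially designed modulations of the amplitude and position of one packet make the network run any finite automaton. In particular, a periodic packet can create arbitrarily many attractors, or a stable phase-locked sequence through any well-separated places. The cycles that we construct are long compared with the neuronal time constant. The proofs treat the full field equation without truncation.
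\end{abstract}

\maketitle

When a rat rests, its hippocampus runs through sequences of place representations, and this replay is thought to support the consolidation and retrieval of memory \cite{Carr}. The same circuit is often described as an attractor network. The two descriptions meet in the recordings of Pfeiffer and Foster \cite{PF}: the position decoded during replay lingers and then jumps, at a preferred phase of the slow-gamma rhythm.

Fung and Fukai \cite{FF} argued that such behavior needs no built-in discreteness. They drove a translation-invariant continuous attractor neural network (CANN) \cite{Amari,WA,FWW} with a moving Gaussian packet, and found discrete-attractor-like responses in simulations and in a two-variable approximation. Let $\kt$ be the inhibition in units of the critical value above which no bump survives without input. They saw attractor-like effects at and somewhat above $\kt=1$, and reasoned that much stronger inhibition must abolish them. This raises two questions. At what inhibition does a driven CANN really stop being an attractor network? Which discrete dynamics can it produce before that happens?

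Here we answer both questions. For $\kt\ge2$ the network forgets its initial state under every input made of Gaussian packets. For $0<\kt<2$ a suitably modulated packet makes it run any finite automaton. The first behavior is known as the echo state property \cite{Jaeger}, and its failure can be measured by the number of stable responses \cite{Ceni}. Contraction analysis \cite{LS} gives conditions for stability in winner-take-all circuits \cite{RDS} and in symmetric networks with unitwise nonlinearities, where the rates are often optimal \cite{Cent}. Stability of equilibria has also been proved for a different normalization circuit \cite{RHM}. These results do not cover the CANN, whose normalization couples all units through a non-self-adjoint term. Automata have been embedded in recurrent networks and neural fields by designing the connections \cite{RD,GP,AP}, and ring attractors with imprinted wells have been used for discrete computation \cite{HW}. In our construction the connections are fixed and homogeneous, and only the input is designed.

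We use the model of Refs.~\cite{FWW,FF}, with the coupling normalized as in Ref.~\cite{FWW}. The activity at $x\in\R^d$ obeys
\begin{equation}
\tau\partial_tU=-U+\frac{\rho J_0}{(2\pi a^2)^{d/2}}\,
\frac{\int e^{-|x-x'|^2/2a^2}U(x')^2dx'}{1+k\rho\int U(x')^2dx'}+I^{\rm ext}.
\end{equation}
We measure length in units of $a$ and time in units of $\tau$, and write $\int f$ for $(2\pi)^{-d/2}\int f(x)\,dx$. Rescaling $U$ gives
\begin{equation}\label{field}
\partial_tu=-u+F(u)+I,\qquad F(u)=\beta J(u^2),\qquad \beta=\frac1{\kappa+E},\qquad E=\int u^2,
\end{equation}
where $Jf(x)=\pi^{-d/2}\int e^{-|x-x'|^2/2}f(x')\,dx'$ and $\kappa\propto k$. The packets $g_y(x)=e^{-|x-y|^2/4}$ satisfy
\begin{equation}\label{gauss}
\int g_y^2=1,\qquad J(g_y^2)=g_y,\qquad g_yg_z=K_{yz}\,g_{(y+z)/2}^2,\qquad K_{yz}=e^{-|y-z|^2/8}.
\end{equation}
Without input, $mg_y$ is a nonzero stationary state if $m(1-m)=\kappa$. Hence $\kt=4\kappa$. For $d=1$ the variable of Ref.~\cite{FF} is $\tilde u=4\sqrt2\,u/\kt$.

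As is usual for symmetric networks, we measure distances with the inverse of the coupling. Let $H=J^{1/2}L^2$, with inner product and norm
\[
\langle f,h\rangle=\gamma^{-1}\!\int (J^{-1/2}f)(J^{-1/2}h),\qquad \|f\|^2=\langle f,f\rangle,\qquad \gamma=(2/3)^{d/2}.
\]
Then $\langle Jf,h\rangle=\gamma^{-1}\int fh$ and $\langle g_y,g_z\rangle=e^{-|y-z|^2/6}$. The space $H$ embeds continuously in $L^2$ and in $L^\infty$, and $J:L^1\to H$ is bounded. Thus $F:L^2\to H$ is smooth with bounded first and second derivatives, and solutions exist for all time.

Let $\C$ be the cone of mixtures $\int g_y\,\mu(dy)$ with $\mu$ a finite nonnegative measure. The \emph{mass} of $u$ is $2^{-d/2}\int u$, which for a mixture equals $\mu(\R^d)$. The mixtures of mass at most $M$ form a closed, bounded, convex set $\C_M\subset H$. We call a measurable input \emph{admissible} if $I(t)\in\C$ with bounded mass. This includes every packet $A(t)g_{z(t)}$ with bounded $A\ge0$, along any path $z(t)$. By Eq.~(\ref{gauss}), $F$ maps $\C$ into $\C_1$. Picard iteration of the Duhamel formula therefore shows that $\C_M$ is forward invariant once $M-1$ bounds the mass of the input.

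\head{Theorem 1.} \emph{Let $d\le3$ and $\kt\ge2$, and let $I$ be admissible. Any two solutions of Eq.~(\ref{field}) with initial states in $L^2$ approach each other in $L^2$. For $\kt>2$ they do so exponentially, with every rate smaller than $1-\sqrt{2/\kt}$.}

\emph{If $I=A(t)g_{vt}$ and $A$ has period $P$, all solutions approach one that satisfies $u(x+vP,t+P)=u(x,t)$. If $A$ is constant, they approach a rigidly travelling profile.}

\head{Theorem 2.} \emph{Let $d\ge1$ and $0<\kt<2$. Let $\{\sigma_s\}$ be any finite family of maps of $\{1,\dots,N\}$ into itself. There is $D_0$ such that the following holds for any places $x_1,\dots,x_N$ at mutual distances at least $D_0$. There are a cycle length $P$, smooth single-packet waveforms $I_s(t)=A_s(t)g_{z_s(t)}$ on $[0,P]$ with $A_s\ge0$, and disjoint closed convex sets $\mathcal U_1,\dots,\mathcal U_N\subset H$ whose interiors meet $\C$, such that:}

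\emph{(i) one cycle of $I_s$ maps each $\mathcal U_j$ into the interior of $\mathcal U_{\sigma_s(j)}$, and is a strict contraction there in one fixed norm equivalent to $\|\cdot\|$;}

\emph{(ii) if a cycle starts in $\mathcal U_j$, then at time $t=2$ of the cycle every global maximum of $u$ is within distance $1$ of $x_j$.}

\emph{Both properties survive any perturbation $\Delta I$ of a waveform for which $\sup_{t\le P}\|\int_0^t\Delta I\,dt'\|$ is small enough.}
\medskip

Concatenating waveforms thus runs the automaton $\{\sigma_s\}$ indefinitely without accumulating errors. Repeating one waveform gives a periodic input. By the contraction principle, each cycle of length $\ell$ of its map $\sigma$ gives an exponentially stable response of period $\ell P$. For $\sigma=\mathrm{id}$ there are at least $N$ attractors. For a cyclic permutation, the peak observed at a fixed phase steps through $x_1,\dots,x_N$, although the input is the same in every cycle. By Theorem 1, none of this is possible for $N\ge2$ when $\kt\ge2$ and $d\le3$.

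The value $2$ is not visible in the amplitude dynamics of a single bump. The map $m\mapsto m^2/(\kappa+m^2)$ has maximal slope $\sqrt{27/(16\kt)}$, which would suggest the threshold $27/16$. Competition between two packets is stronger. At $u=m(g_y+g_z)$, Eq.~(\ref{gauss}) gives
\[
DF(u)(g_y-g_z)=\frac{2m}{\kappa+2m^2(1+K_{yz})}\,(g_y-g_z),
\]
and the supremum of this eigenvalue over $m,y,z$ is $\sqrt{2/\kt}$. The main step in Theorem 1 is to show that no mixture does better, even when transient growth is taken into account.

\head{Proposition 1.} \emph{Let $d\le3$, $u\in\C$ and $\theta=E/(\kappa+E)$. The operator norm of $DF(u)$ on $H$ satisfies}
\begin{equation}\label{lip}
\|DF(u)\|^2\le\frac2{\kt}\left[1-(1-2\theta)^4\right].
\end{equation}

\noindent\emph{Proof.} By continuity we may assume that $u$ is a nonzero finite mixture. Then $J(u^2)=E\sum_y\pi_yg_y$ for a finitely supported probability distribution $\pi$. Fix $h$ with $\|h\|=1$. From $DF(u)f=2\beta J(uf)-2\beta^2(\int uf)J(u^2)$ we obtain the adjoint
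\[
DF(u)^*h=2\beta J\big(u(h-c)\big),\qquad c=\beta\int u^2h .
\]
Write its squared norm as a double integral against the positive kernel of $J$. Bound the product of $u(x')(h(x)-c)$ and $u(x)(h(x')-c)$ by half the sum of their squares. This gives
\begin{equation}\label{schur}
\|DF(u)^*h\|^2\le4\beta^2\gamma^{-1}\int J(u^2)\,(h-c)^2=:4\beta^2E\,X .
\end{equation}
Define the self-adjoint operators $S_yf=J(g_yf)$ and the numbers
\[
a_y=\langle g_y,h\rangle,\qquad b_y=\int g_yh,\qquad t_y=\langle S_yh,h\rangle=\gamma^{-1}\!\int g_yh^2 .
\]
A bar denotes the average with respect to $\pi$. Since $c=\gamma\theta\bar a$ and $\int g_y=2^{d/2}$,
\begin{equation}\label{X}
X=\bar t-2\theta\bar a\bar b+(4/3)^{d/2}\theta^2\bar a^2 .
\end{equation}
We bound this expression for all distributions $\pi$. For fixed $h$, $\theta$ and $\bar a$, it is affine in $\pi$. The distributions on a given finite set with a given $\bar a$ form a polytope whose vertices have at most two atoms. It therefore suffices to treat weights $p$ and $q=1-p$ at two points $y\ne z$.

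The spectrum of $S_y$ corresponds to the distortion modes of Ref.~\cite{FWW}. By Eq.~(\ref{gauss}), the vectors $e_\zeta=e^{|\zeta|^2/6}g_{y+\zeta}$ satisfy $S_ye_\zeta=e_{\zeta/2}$. Their Taylor coefficients of order $n$ at $\zeta=0$ are eigenvectors with eigenvalue $2^{-n}$. These span a dense subspace, because $e_\zeta$ is analytic in $\zeta$ and the translates of $g_y$ span a dense subspace. Consequently
\[
R_y=1-2S_y+g_y\otimes g_y
\]
vanishes on $g_y$ and its first derivatives, and is at least $1/2$ on their orthogonal complement.

Put $\varphi=\langle g_y,g_z\rangle<1$. Since $S_yg_z=S_zg_y$ and $\langle S_yg_z,g_z\rangle=\varphi$, we have the two identities
\begin{equation}\label{ident}
\langle R_yg_z,g_z\rangle=(1-\varphi)^2,\qquad R_yg_z-R_zg_y=(1-\varphi)(g_z-g_y).
\end{equation}
By the first, $\omega_y=R_y^{1/2}g_z/(1-\varphi)$ is a unit vector. Decompose $R_y^{1/2}h=r_y\omega_y+h_y$ with $h_y\perp\omega_y$, and do the same with $y$ and $z$ exchanged. The second identity gives $r_y-r_z=a_z-a_y$. Also $r_y^2+\|h_y\|^2=1-2t_y+a_y^2$. Hence
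\begin{align}
\Delta:=1+\bar a^2-2\bar t
&=p\,(r_y^2+\|h_y\|^2)+q\,(r_z^2+\|h_z\|^2)-pq\,(r_y-r_z)^2\nonumber\\
&=(pr_y+qr_z)^2+p\|h_y\|^2+q\|h_z\|^2 .\label{sos}
\end{align}

This sum of squares also controls $\bar b-\bar a$. We have $b_y-a_y=\langle n_y,h\rangle$ with $n_y=\gamma Jg_y-g_y$. The vector $n_y$ is orthogonal to $g_y$ and is even about $y$, so it is orthogonal to the kernel of $R_y$. A Gaussian integral gives $\|n_y\|^2=\gamma\int g_yJg_y-1=(16/15)^{d/2}-1$. Thus $\ell_y=R_y^{-1/2}n_y$ exists, and
\[
\nu^2:=\|\ell_y\|^2\le2\left[(16/15)^{d/2}-1\right].
\]
The reflection $x\mapsto y+z-x$ shows that $\langle\ell_y,\omega_y\rangle=\langle\ell_z,\omega_z\rangle=:\nu_0$. By the Cauchy--Schwarz inequality and Eq.~(\ref{sos}),
\[
|\bar b-\bar a|\le|\nu_0|\,|pr_y+qr_z|+\sqrt{\nu^2-\nu_0^2}\,\big(p\|h_y\|+q\|h_z\|\big)\le\nu\sqrt\Delta .
\]
Insert this and $\bar t=(1+\bar a^2-\Delta)/2$ into Eq.~(\ref{X}), and use $2\theta|\bar a|\nu\sqrt\Delta\le\Delta/2+2\theta^2\bar a^2\nu^2$. The result is
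\[
X\le\tfrac12+\bar a^2\left(\tfrac12-2\theta+C_d\theta^2\right),\qquad
C_d=(4/3)^{d/2}+4\left[(16/15)^{d/2}-1\right].
\]
For $d\le3$ we have $C_d\le C_3<1.54+0.41<2$. As $|\bar a|\le1$, it follows that $X\le[1+(1-2\theta)^2]/2$. Finally, $4\beta^2E=[1-(1-2\theta)^2]/\kappa$, so Eq.~(\ref{schur}) gives Eq.~(\ref{lip}).\done

\noindent\emph{Proof of Theorem 1.} Let $M-1$ bound the mass of the input. We first show that every solution approaches $\C_M$. Put
\[
\hat u(t)=u(t)-e^{-t}u(0)=\int_0^te^{s-t}\big[F(u(s))+I(s)\big]ds .
\]
This function lies in $H$ and solves Eq.~(\ref{field}) up to an error $O(e^{-t})$ in $H$. For $1\le V\le2$, let $\C^V$ be the set of nonnegative mixtures of Gaussians of variance $V$ with mass at most $M$. These closed convex sets contain $0$ and shrink as $V$ grows, and $\C^2=\C_M$.

For every $u\in L^2$ we have $F(u)+I\in\C^1$, so $\hat u(t)\in\C^1$. If $u\in\C^V$, then $u^2$ is a mixture of variance $V/2$, so $F(u)+I\in\C^{1+V/2}$. Since $F$ is Lipschitz, $\mathrm{dist}(\hat u,\C^V)\to0$ therefore implies $\mathrm{dist}(\hat u,\C^{1+V/2})\to0$. The iterates of $V\mapsto1+V/2$ tend to $2$. Widening each Gaussian to variance $2$ at fixed mass moves the points of $\C^V$ by a distance that tends to zero uniformly as $V\to2$. Hence $\mathrm{dist}(\hat u,\C_M)\to0$.

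Let $w=\hat u_1-\hat u_2$ for two solutions. The whole segment between $\hat u_1$ and $\hat u_2$ approaches $\C_M$, and $DF$ is Lipschitz. Proposition 1 gives
\[
\frac{d}{dt}\|w\|\le-\Big(1-\sqrt{2/\kt}-o(1)\Big)\|w\|+O(e^{-t}),
\]
which settles the case $\kt>2$.

Now let $\kt=2$. Fix $\eta>0$ and take $f_1,f_2\in\C_M$ with $\|f_1-f_2\|\ge\eta$. Their Fourier transforms are bounded by a constant times $e^{-|\xi|^2}$, while the weight in $\|\cdot\|^2$ is proportional to $e^{|\xi|^2/2}$. High frequencies thus contribute uniformly little, and $\int(f_1-f_2)^2$ is bounded below in terms of $\eta$ and $M$. This integral is the leading coefficient of $E$ as a quadratic polynomial along the segment from $f_1$ to $f_2$. So $|E-\kappa|$ is bounded below on at least half of the segment, and Eq.~(\ref{lip}) yields
\[
\|F(f_1)-F(f_2)\|\le(1-c_\eta)\|f_1-f_2\|,\qquad c_\eta>0 .
\]
At large times, $d\|w\|/dt\le-c_\eta\|w\|+o(1)$ whenever $\|w\|\ge2\eta$. Since $\eta$ is arbitrary, $w\to0$.

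For initial states in $\C_M$ these estimates apply to $u_1-u_2$ without error terms, so the convergence is uniform on $\C_M$. Suppose that $I=A(t)g_{vt}$ with $A$ of period $P$. The time-$P$ map in the comoving frame sends $\C_M$ into itself, and the diameters of its iterated images tend to zero. It therefore has a unique fixed point there. If $A$ is constant, this map commutes with the comoving flow, so the fixed point is stationary.\done

We now turn to $\kt<2$, that is, $\kappa<1/2$. The idea is to store a number in the imbalance between two competing sites. A second, weakly driven pair of sites senses this number through the global inhibition and computes a prescribed function of it. Competition within the second pair then amplifies the result.

For widely separated sites $y_i$, states $\sum m_ig_{y_i}$ and inputs $\sum\alpha_i(t)g_{y_i}$, Eq.~(\ref{field}) is close to
\begin{equation}\label{sites}
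\dot m_i=-m_i+\beta m_i^2+\alpha_i(t),\qquad \beta=\Big(\kappa+\sum_lm_l^2\Big)^{-1}.
\end{equation}
We build the automaton in this system and then return to the field. We use $N$ \emph{display sites}, located at $x_1,\dots,x_N$, and two further pairs of sites, called \emph{registers}. Whenever two sites receive equal inputs, their difference obeys
\begin{equation}\label{diff}
\frac{d}{dt}(m_i-m_l)=\big[\beta(m_i+m_l)-1\big](m_i-m_l).
\end{equation}

To \emph{hold} a register $(m_+,m_-)$ is to give both of its sites the input $\alpha_*=\kappa/(1+2\kappa)$. If the other sites are empty and $m_+=m_-=m$, then
\begin{equation}\label{sym}
\dot m=-\frac{(2m-1)(m^2-\alpha_*m+\alpha_*\kappa)}{\kappa+2m^2}.
\end{equation}
The quadratic factor is positive, so $m\to1/2$. Let $e$ be the equilibrium with $m_\pm=1/2$ and all other masses zero. It is a hyperbolic sink within the invariant subspace $Z=\{m_+=m_-\}$. By Eq.~(\ref{diff}), the imbalance $\delta=m_+-m_-$ grows near $e$ at the rate
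\[
\lambda=\frac{1-2\kappa}{1+2\kappa}\in(0,1).
\]
This is the only place where $\kt<2$ is needed. The unstable manifold of $e$ has a real-analytic parametrization $W(\xi)$, $\xi\in\R$, for which $W(\xi e^{\lambda t})$ is a solution and $\delta=\xi+O(\xi^2)$. We encode the state $j$ by the point $W(j)$, and we write $B(\xi)$ for the value of $\beta$ at $W(\xi)$.

\head{Lemma 1.} \emph{The $2N$ functions $B(je^{\lambda t})$ and $e^{\lambda t}B'(je^{\lambda t})$, $j=1,\dots,N$, are linearly independent on $0\le t\le1$.}
\medskip

\noindent\emph{Proof.} If $B$ were constant, $m_+$ would obey $\dot m_+=\lambda(m_+-\frac12)+B\,(m_+-\frac12)^2$ along $W$ and would blow up for $\xi>0$. This is impossible, since $\beta m_+^2<1$. So $B$ is bounded, analytic and nonconstant, and infinitely many of its Taylor coefficients $B_n$ at $0$ are nonzero. A linear relation extends by analyticity to $\sum_j[c_jB(jx)+c_j'\,jx\,B'(jx)]=0$ for all real $x$. Then $\sum_j(c_j+nc_j')j^n=0$ for infinitely many $n$. Comparing growth rates shows that all the coefficients vanish.\done

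The next lemma is an estimate of Shilnikov type for the passage near a saddle \cite{Shil}. Let $\Psi_t$ be the flow when one register is held and no other site has input. Write states as $(p,\delta)$, where $p$ is the projection on $Z$.

\head{Lemma 2.} \emph{Suppose that $\Psi_t(p_0,0)\to e$. There is a smooth positive function $G$ near $p_0$ such that
\[
\Psi_T(p,e^{-\lambda T}w)\longrightarrow W\big(G(p)w\big)\qquad(T\to\infty)
\]
in $C^1$, for $p$ near $p_0$ and $w$ bounded. The masses outside the held register are $O(e^{-T})$ in $C^1$.}
\medskip

\noindent\emph{Proof.} The orbit $\bar p(t)$ of $(p,0)$ satisfies $|\bar p(t)-e|\le Ce^{-ct}$. Let $\chi(t)$ be the coefficient in Eq.~(\ref{diff}) for $\delta$ along this orbit, and put $G(p)=\exp\int_0^\infty(\chi-\lambda)\,dt$. Because $e$ is a sink in $Z$, we have $|p(t)-\bar p(t)|\le C\sup_{s\le t}|\delta(s)|$ while $\delta$ is small. If $|\delta(s)|\le C_1e^{-\lambda(T-s)}$ on $[0,t]$, Eq.~(\ref{diff}) therefore gives
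\[
\delta(t)=w\,e^{-\lambda(T-t)}\exp\Big[\int_0^t(\chi-\lambda)\,ds+O\big(C_1e^{-\lambda(T-t)}\big)\Big].
\]
Choose $C_1$ large and then $T_0$ large. This formula then improves the assumed bound for $t\le T-T_0$, so the bound holds on that whole interval. Hence, for $T_0\le s\le T$,
\begin{equation}\label{pass}
|m(T-s)-e|+\big|e^{\lambda s}\delta(T-s)-G(p)w\big|\le C\big(e^{-\lambda s}+e^{-c(T-s)}\big).
\end{equation}
Every subsequential limit of $s\mapsto m(T-s)$ is thus a backward orbit tending to $e$. It equals $W(\xi e^{-\lambda s})$ for some $\xi$, and Eq.~(\ref{pass}) forces $\xi=G(p)w$. The outside masses become small in a bounded time and obey $\dot m_i=(-1+\beta m_i)m_i$, so they are $O(e^{-t})$.

The same bounds hold for $(p,w)$ in a small complex neighborhood, on which the flow up to time $T-T_0$ is holomorphic. Cauchy's estimates then upgrade the convergence and the bounds to $C^1$ at time $T-T_0$. It remains to apply the fixed smooth map $\Psi_{T_0}$, which preserves the hyperplanes $m_i=0$ of the outside sites.\done

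\noindent\emph{Proof of Theorem 2.} We first describe a \emph{probe}. Given $f\in C_c^\infty(0,1)$, let $\psi(t)=\sqrt{L^2t^2+f(t)}$, with $L$ so large that $\psi$ is real and increasing. Give an empty site the nonnegative input $\varepsilon(\dot\psi+\psi)$ for $0\le t\le1$. By Eq.~(\ref{sites}), its final mass is
\begin{equation}\label{probe}
\varepsilon L+\varepsilon^2\int_0^1e^{t-1}\beta(t)\big[L^2t^2+f(t)\big]dt+O(\varepsilon^3),
\end{equation}
where $\beta(t)$ is evaluated at $\varepsilon=0$. We call $\varepsilon$ the strength and $f$ the weight. Two probes with the same $\varepsilon$ and $L$ differ, to leading order, by a linear functional of $\beta$ that we can choose freely.

A \emph{transfer} begins with one register, the sender, near some $W(j)$. The other register, the receiver, and the display sites are nearly empty. The transfer has four stages, and all inputs not mentioned are zero.

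\emph{Stage 1, $0\le t\le1$.} Hold the sender. Probe display site $i$ with strength $\eta$ and weight $f_i$, using a common $L$. By Lemma 1 we can choose the weights so that $\int_0^1e^{t-1}B(je^{\lambda t})f_i(t)\,dt$ is $1$ for $i=j$ and $0$ otherwise. For small $\eta$, Eq.~(\ref{probe}) shows that starting from $W(j)$ makes site $j$ the strict leader among the display sites.

Let $q$ denote the initial masses of the sender and the display sites, and let $\beta(t;q)$ be the resulting inhibition when the receiver stays empty. Linear independence is an open condition. We may therefore fix $\eta>0$ so small that, in addition, the functions
\begin{equation}\label{indep}
\beta(t;W(j)),\qquad \partial_\xi\beta(t;W(\xi))\big|_{\xi=j},\qquad j=1,\dots,N,
\end{equation}
are independent on $[0,1]$. During this stage we also probe the two sites of the receiver, with strength $\varepsilon=e^{-\lambda T/2}$ and weights $f$ and $0$. The weight $f$ and the time $T$ are chosen below.

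\emph{Stage 2, $1\le t\le2$.} Give all display sites the same large input. Their order is preserved by Eq.~(\ref{diff}), and they overtake the registers, whose masses remain bounded independently of this input. At $t=2$, site $j$ has strictly the largest mass in the network.

\emph{Stage 3.} Give both sites of the receiver the same very large input. After one time unit, $\beta|m_i|\le1/2$ at all other sites, so their masses decay. Continue for a fixed time, until these masses are below $\kappa/2$. Since $\beta\le1/\kappa$, they keep decaying afterwards.

\emph{Stage 4.} Hold the receiver for a time $T$.

If $\varepsilon=0$ and the receiver starts empty, its two masses stay equal. By Eq.~(\ref{sym}), the orbit in Stage 4 then tends to $e$, so Lemma 2 applies. For $\varepsilon>0$, Eqs.~(\ref{probe}) and (\ref{diff}) show that the imbalance at the start of Stage 4 is
\[
\varepsilon^2\,\Gamma_1(q)\int_0^1e^{t-1}\beta(t;q)f(t)\,dt+O(\varepsilon^3),
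\]
where $\Gamma_1$ is smooth, positive and independent of $f$. This expansion holds in $C^1$, since the first three stages have fixed duration.

The receiver will not start exactly empty. Fix $\lambda'\in(\lambda,1)$, and write the masses of whichever register is idle as $e^{-\lambda'T}r$, with $r\in\R^2$ bounded. Their effect on the first three stages is $O(e^{-\lambda'T})=o(\varepsilon^2)$ in $C^1$. At the end of the transfer the sender has become the idle register, and by Lemma 2 its rescaled masses are $O(e^{-(1-\lambda')T})$ in $C^1$. In the coordinates $(q,r)$, with the roles of the registers exchanged at the end, the transfer therefore converges in $C^1$ near each $w_j=(W(j),0)$ to
\begin{equation}\label{limit}
(q,r)\mapsto\big(W(\Theta(q)),0\big),\qquad
\Theta(q)=\Gamma(q)\int_0^1e^{t-1}\beta(t;q)f(t)\,dt .
\end{equation}
Here $\Gamma$ is again smooth, positive and independent of $f$.

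Since the functions (\ref{indep}) are independent, for any map $\sigma$ we can choose $f$ with
\[
\Theta(W(j))=\sigma(j),\qquad \partial_\xi\Theta(W(\xi))\big|_{\xi=j}=0\qquad(j=1,\dots,N).
\]
The derivative of the map (\ref{limit}) at $w_j$ then annihilates the tangent to $W$, and its range is tangent to $W$. Define the cycle $s$ as a transfer for $\sigma_s$ followed by a transfer back for the identity map. Its limit sends $w_j$ to $w_{\sigma_s(j)}$ and has zero derivative at $w_j$.

Choose small disjoint closed balls $V_j$ of equal radius about the $w_j$ in the coordinates $(q,r)$. For large $T$, every cycle maps $V_j$ into the concentric half of $V_{\sigma_s(j)}$, with derivative of norm at most $1/4$. The lead of site $j$ at $t=2$ is uniform on $V_j$. By Eq.~(\ref{pass}), the orbits spend all but a bounded part of each transfer near $e$, where $\beta\max_i|m_i|=1/(1+2\kappa)<1$. We can therefore fix $T$, and with it the cycle length $P$, so that these orbits also satisfy
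\begin{equation}\label{transv}
\exp\int_0^P\big(\beta\max_i|m_i|-1\big)\,dt\le\frac14 .
\end{equation}

We now return to the field. Place the four register sites so that all $N+4$ sites are at mutual distances at least $D$. Below, $o(1)$ refers to $D\to\infty$ and is uniform in the positions. Let $\iota m=\sum m_ig_{y_i}$, and let $Y$ be the range of $\iota$. The vectors $g_{y_i}$ are orthonormal up to $o(1)$. By Eq.~(\ref{gauss}) and Gronwall's inequality, the field solution starting at $\iota m(0)$ is $\iota m(t)+o(1)$ on $[0,P]$.

Along this solution, write $DF$ in blocks with respect to $H=Y\oplus Y^\perp$. By Eq.~(\ref{gauss}), the block $Y\to Y$ is the Jacobian of $(\beta m_i^2)_i$ up to $o(1)$, and the block $Y\to Y^\perp$ is $o(1)$. The block $Y^\perp\to Y$ is bounded. The rank-one term of $DF$ has range in $Y$ up to $o(1)$, so the remaining block is the compression of
\[
2\beta\sum_im_iS_i'+o(1),\qquad S_i'=S_{y_i}-g_{y_i}\otimes g_{y_i}.
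\]
The $S_i'$ are translates of one compact self-adjoint operator of norm $1/2$. Hence $\|S_i'S_l'\|=o(1)$ for $i\ne l$. Expanding a high power of the sum shows that this block has norm at most $\beta\max_i|m_i|+o(1)$.

It follows that the derivative of each cycle map at a point of $\iota V_j$ is block triangular up to $o(1)$. Its diagonal blocks have norm at most $1/4+o(1)$: on $Y$ in the norm $|\cdot|_T$ of the coordinates $(q,r)$, and on $Y^\perp$ by Eq.~(\ref{transv}). Its off-diagonal block is bounded independently of $D$. For a large constant $\Lambda$, the derivative therefore has norm at most $1/2+o(1)$ with respect to
\[
|\iota m+h|_*=|m|_T+\Lambda\|h\|,\qquad h\in Y^\perp .
\]
Put
\[
\mathcal U_j=\{\iota m+h:\ m\in V_j,\ h\in Y^\perp,\ \|h\|\le\varrho\}.
\]
The second derivatives of the cycle maps are bounded independently of $D$. Choose $\varrho$ small and then $D$ large. The derivative then has norm at most $3/4$ on the convex set $\mathcal U_j$. The image of a point of $\mathcal U_j$ has its $Y$-component within $O(\varrho)+o(1)$ of the concentric half of $\iota V_{\sigma_s(j)}$. Its $Y^\perp$-component has norm at most $\varrho/4+O(\varrho^2)+o(1)<\varrho/2$. This proves (i), with a margin, for inputs spread over the sites. At $t=2$ the field is uniformly within $O(\varrho)+o(1)$ of $\iota m(2)$, in which site $j$ leads by a fixed amount. This proves (ii), also with a margin.

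Finally, perturb the input by $\Delta I$. Gronwall's inequality, applied after subtracting $\int_0^t\Delta I\,dt'$ from the solution, shows that solutions change by at most $C\sup_t\|\int_0^t\Delta I\,dt'\|$. Since $DF$ is Lipschitz, the same holds for their derivatives with respect to the initial state. This proves robustness.

To obtain a single packet, divide the cycle into short intervals. In each interval let the packet visit the sites in turn, delivering at $y_i$ a smooth pulse whose area is the integral of $\alpha_i$ over the interval. The packet moves only while its amplitude is zero. The running integral of the difference between the two inputs tends to zero with the length of the intervals, so (i) and (ii) hold for the single packet.\done

The mixture structure also explains the return to smooth tracking at high speed reported in Ref.~\cite{FF}.

\head{Proposition 2.} \emph{There is a speed $v_*$, depending only on $d$, with the following property. If $\kt>1$, $|v|>v_*$ and $I=Ag_{vt}$ with any constant $A>0$, then all solutions starting in $\C$ converge in $L^2$ to one rigidly travelling profile.}
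\medskip

\noindent\emph{Proof.} By Eq.~(\ref{gauss}), $J(g_yg_z)=(K_{yz}\,g_yg_z)^{1/2}$. For $u\in\C$, the Cauchy--Schwarz inequality then gives $J(u^2)\le\sqrt E\,u$ pointwise. Since $\beta\le(\kt E)^{-1/2}$, we obtain $0\le F(u)\le\kt^{-1/2}u$. With $c=1-\kt^{-1/2}>0$,
\[
A\int_0^te^{-s}g_{v(t-s)}\,ds\le u(t)\le e^{-ct}u(0)+A\int_0^te^{-cs}g_{v(t-s)}\,ds .
\]
For $|v|\ge1$ and large $t$ this gives $\sup u\le C A/|v|$ and $E\ge A^2/(C|v|)$, with an absolute constant $C$. Both bounds hold on the segment between any two solutions. Now $DF(u)=2\beta Ju\,(1-\beta\,u\otimes u)$ on $L^2$, and the last factor has norm at most $1$. Therefore
\[
\|DF(u)\|_{L^2\to L^2}\le2^{1+d/2}\beta\sup u\le 2^{1+d/2}C^{3/2}|v|^{-1/2}.
\]
When the right side is below $1$, solutions approach each other exponentially, uniformly on each $\C_M$. Comparing a solution with its own time shifts in the comoving frame shows that it converges to a stationary profile there.\done

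These results give a precise form to the argument of Ref.~\cite{FF} that strong inhibition removes attractor dynamics. For $\kt\ge2$ and $d\le3$, a constant packet in uniform motion cannot excite a sustained oscillation, and a rhythmic packet cannot excite a subharmonic response. For $\kt>2$ the network also cannot turn a slowly varying input into abrupt transitions. Indeed, for a continuously differentiable admissible input and $u(0)\in\C$, differentiating Eq.~(\ref{field}) in time and using Proposition 1 gives
\[
\limsup_{t\to\infty}\|\partial_tu\|\le\frac{\sup_t\|\partial_tI\|}{1-\sqrt{2/\kt}} .
\]
In the range $1<\kt<2$, by contrast, the network has no bump of its own, yet it can hold any finite amount of discrete memory for as long as it is driven. Theorem 2 needs no positive lower bound on $\kt$. Any loss of discrete states at weak inhibition must therefore depend on restrictions on the input.

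Theorem 2 concerns what the network can do under designed inputs. Its waveforms are finely tuned, the packet moves rapidly among the sites, and the cycles are long. The basins and the lead of the winning place may be small. We do not claim that a sinusoid at gamma frequency produces these responses, and we have not proved the existence of the oscillation found numerically in Ref.~\cite{FF} for constant input near $\kt=1$. The constant $2$ refers to inputs built from packets of the width of the bump, as used there.

In summary, for such inputs and $d\le3$, the driven CANN has a second critical inhibition, exactly twice the classical one. At and above it, the input determines the long-term response. Below it, a single modulated packet can equip the homogeneous network with any finite set of discrete states and any transitions among them. How many such states fit within a cycle of physiological length remains open.

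\begin{thebibliography}{99}
\bibitem{Carr} M. F. Carr, S. P. Jadhav, and L. M. Frank, Nat. Neurosci. \textbf{14}, 147 (2011).
\bibitem{PF} B. E. Pfeiffer and D. J. Foster, Science \textbf{349}, 180 (2015).
\bibitem{FF} C. C. A. Fung and T. Fukai, Phys. Rev. Lett. \textbf{122}, 018102 (2019); arXiv:1808.06889.
\bibitem{Amari} S. Amari, Biol. Cybern. \textbf{27}, 77 (1977).
\bibitem{WA} S. Wu and S. Amari, Neural Comput. \textbf{17}, 2215 (2005).
\bibitem{FWW} C. C. A. Fung, K. Y. M. Wong, and S. Wu, Neural Comput. \textbf{22}, 752 (2010); arXiv:0808.2341.
\bibitem{Jaeger} H. Jaeger, GMD Report 148 (2001).
\bibitem{Ceni} A. Ceni, P. Ashwin, L. Livi, and C. Postlethwaite, \emph{The echo index and multistability in input-driven recurrent neural networks}, arXiv:2001.07694.
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, Automatica \textbf{34}, 683 (1998).
\bibitem{RDS} U. Rutishauser, R. J. Douglas, and J.-J. Slotine, Neural Comput. \textbf{23}, 735 (2011).
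\bibitem{Cent} V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, \emph{Euclidean contractivity of neural networks with symmetric weights}, arXiv:2302.13452.
\bibitem{RHM} S. Rawat, D. J. Heeger, and S. Martiniani, \emph{Unconditional stability of a recurrent neural circuit implementing divisive normalization}, arXiv:2409.18946.
\bibitem{RD} U. Rutishauser and R. J. Douglas, \emph{State dependent computation using coupled recurrent networks}, arXiv:0809.4296.
\bibitem{GP} P. beim Graben and R. Potthast, \emph{Universal neural field computation}, arXiv:1312.3550.
\bibitem{AP} P. Ashwin and C. M. Postlethwaite, \emph{Excitable networks for finite state computation with continuous time recurrent neural networks}, arXiv:2012.04129.
\bibitem{HW} Y. He and S. Wu, \emph{How finite brains generalize without bound: Spatial memory as a universal computer}, arXiv:2611.07920.
\bibitem{Shil} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I} (World Scientific, Singapore, 1998).
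\end{thebibliography}

\end{document}
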